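# The Optimal Depth of Stacked Shift Operators for Pixel Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked shift operator model represents a group of image transformations by alternating diagonal latent operators with learned linear layers. How deep does such a model have to be? We answer this question for the group $S_n$ of all permutations of $n$ pixels. We require every setting of the stack to represent a permutation, and we allow different settings to represent the same one. The least number of diagonal layers is then $3\log_3 n+O(1)$. Equivalently, $S_n$ is a product of $3\log_3n+O(1)$ abelian subgroups, which meets the counting bound up to an additive constant. To our knowledge, this number was previously known only up to a constant factor. If each layer is controlled by a single integer, the least depth is $\log n!/\log\mathsf g(n)+O(\log n)$, where $\mathsf g$ is Landau's function. The constructions are probabilistic, and the results concern what a stack can represent, not how it is trained.

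## 1 Introduction

Bouchacourt, Ibrahim and Deny (2021) propose to model each factor of variation by an operator acting on the whole latent space. For a cyclic factor they use a shift, which is diagonal in the Fourier basis. Diagonal operators commute, so to combine rotations with translations they stack several of them, separated by learned linear layers. They leave open how the approach extends to richer transformations, such as local deformations or independent motions of several objects.

The extreme case is the group $S_n$ of all rearrangements of $n$ pixels. The factorization $S_n=C_nC_{n-1}\cdots C_2$, where $C_k$ cycles the first $k$ pixels, gives a stack of depth $n-1$. Every new layer costs a dense matrix, so we ask how far this depth can be reduced.

Counting gives a limit. An abelian subgroup of $S_n$ has at most $3^{n/3}$ elements, so about $3\log_3n\approx1.893\log_2n$ layers are needed merely to have $n!$ settings. We prove that a *bounded* number of further layers suffices to reach every permutation. For large $n$, this is shallower than the Beneš network, which has $2\log_2n-1$ layers when $n$ is a power of two.

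We also treat stacks with one shift operator per layer. Their optimal depth is about $\sqrt{n\log n}$, and we determine it to within $O(\log n)$. Both results sharpen bounds of Abért (2002) and the bounds that follow from the proof of the Liebeck–Nikolov–Shalev conjecture (see Sec. 5).

## 2 Limitations of Shallow Stacks

A *stack* of depth $m$ and latent dimension $d$ is a family of matrices
$$\Psi=L_m\,\psi_m\,L_{m-1}\cdots L_1\,\psi_1\,L_0. \tag{1}$$
The complex matrices $L_i$ are fixed. The $\psi_i$ are diagonal $d\times d$ matrices, and a choice of them is a *setting*. A first limitation needs no other assumption. In it, $L_0$ and $L_m$ include a linear encoder and decoder.

**Proposition 1.** *If every $n\times n$ permutation matrix has the form (1), then $\binom{d+n-1}{n}^m\ge n!$. In particular, $d=n$ forces $m\ge\log_4(n/e)$.*

The proof is in App. B. Arbitrarily precise diagonal entries therefore cannot bring the depth below order $\log n$ when $d=n$. We now turn to stacks whose operators each correspond to a transformation, as disentanglement requires.

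## 3 Reframing Depth

### 3.1 Stacks as Products of Subgroups

Let a finite group $G$ act faithfully on the image space $X$ through a linear representation $\phi$.

**Definition 1.** Suppose the $L_i$ are invertible and each $\psi_i$ ranges over a finite group $\mathcal D_i$ of diagonal matrices. The stack *implements* $G$ if there is an injective encoder $f:X\to\mathbb C^d$ such that:

- every setting satisfies $\Psi\circ f=f\circ\phi(g)$ for some $g\in G$;
- every $g\in G$ arises from some setting.

The encoder may be nonlinear, and $d$ is arbitrary. We call a cyclic $\mathcal D_i$ a *shift operator*, allowing its eigenvalues to have unequal multiplicities. A general layer is a product of commuting shift operators, like the operator that Bouchacourt et al. derive for two-dimensional translations.

Let $\operatorname{ab}(G)$ be the least $m$ such that $G=A_m\cdots A_1$ with abelian subgroups $A_i$. Define $\operatorname{cyc}(G)$ in the same way with cyclic subgroups.

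**Proposition 2.** *The least depth of a stack implementing $G$ is $\operatorname{ab}(G)$. With one shift operator per layer it is $\operatorname{cyc}(G)$. Both are attained with a linear encoder and $d=\dim X$. If $\phi$ is a multiple of the regular representation, the cyclic layers can be taken to be exactly the complex shift operators of Bouchacourt et al.*

Their definition of disentanglement also asks for an exact factorization of $G$. The stacked architecture does not need this, and we do not impose it. Our lower bounds hold with or without it.

### 3.2 The Number of Diagonal Layers

An abelian permutation group induces a regular group on each orbit. Its order is therefore at most the product of its orbit sizes, which is at most $3^{n/3}$ (Bercov and Moser, 1965). Since $n!\ge(n/e)^n$, this proves the lower bound in our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$,*
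$$3\log_3n-3\ \le\ \operatorname{ab}(S_n)\ \le\ 3\log_3n+C.$$

The upper bound is outlined in Sec. 4 and proved in App. C.

### 3.3 The Number of Shift Operators

Let $\mathsf g(n)$ be the largest order of an element of $S_n$. Landau (1903) proved that $\log\mathsf g(n)\sim\sqrt{n\log n}$. Counting again gives nearly the exact answer.

**Theorem 2.** *For $n\ge2$,*
$$\frac{\log n!}{\log\mathsf g(n)}\ \le\ \operatorname{cyc}(S_n)\ \le\ \frac{\log n!}{\log\mathsf g(n)}+O(\log n).$$

The error term is small enough to detect the distribution of the primes. Write $\operatorname{li}$ for the logarithmic integral.

**Corollary 1.** *The Riemann hypothesis holds if and only if $\operatorname{cyc}(S_n)>\log n!/\sqrt{\operatorname{li}^{-1}(n)}$ for all $n\ge2$.*

Both statements are proved in App. D.

## 4 Illustration of an Optimal Stack

All but boundedly many layers in Theorem 1 are *ternary*: they rotate disjoint triples of pixels independently. A second moment calculation shows that $3\log_3n+O(1)$ randomly wired layers reach *almost all* permutations, provided a few of them use long cycles instead of triples.

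The main difficulty is to reach the remaining permutations. The usual remedy squares the missing fraction with each new layer. That would cost order $\log n$ layers, as much as the whole stack. Instead, we make every permutation look random to the parts of the stack that have to handle it.

Divide the image into $q\approx n^{1/4}$ zones, and color each pixel by the zone it must reach. The stack has four parts.

| Part | Task | Layers |
|---|---|---|
| Scatter | Send any $n^{4/5}$ pixels to nearly uniform positions | $O(1)$ |
| Split | Within blocks of $q^3$ positions, send almost all pixels to their zones | $3\log_3q+O(1)$ |
| Sort | Put almost all pixels of each zone in order | $3\log_3(n/q)+O(1)$ |
| Repair | Correct the remaining $O(n^{3/4})$ pixels | $O(1)$ |

The splitting part can usually do its task with many different settings. We show that a random choice among them hands *each individual zone* its pixels in a nearly uniform order. The joint order of all zones is far from uniform, but the expected number of errors depends only on one zone at a time. The sorting part therefore only needs to handle almost all orders.

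## 5 Discussion

Products of abelian permutation groups appear in switching theory (Beneš, 1965). Abért (2002) showed that $\operatorname{ab}(S_n)$ has order $\log n$ and that $\operatorname{cyc}(S_n)=O(n^{1/2}\log^{3/2}n)$. Gill, Lifshitz, Pyber and Szabó (2024) and Lifshitz (2024) proved the Liebeck–Nikolov–Shalev conjecture: a nonabelian finite simple group $G$ is a product of $O(\log|G|/\log|A|)$ conjugates of any subset $A$ with $|A|\ge2$. This gives both of our quantities up to constant factors. Theorems 1 and 2 replace those factors by additive errors.

Several ingredients are borrowed. Lemma 1 is a case of the averaging formula used in those two papers (Lifshitz, 2024, Lemma 2.12). Comparing a character degree with a multinomial coefficient is standard (see Larsen and Shalev, 2008). Routing through random intermediate positions is due to Valiant (1982). The squaring step in App. D appears in Babai and Erdős (1982), and Proposition 1 uses the linear independence argument of Rónyai, Babai and Ganapathy (2001). The new steps behind Theorem 1 are the estimate for ternary layers in Lemma 4 and the passage from almost all permutations to all of them at bounded cost.

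We have not estimated $C$, so we claim no gain at practical image sizes. We also do not give an efficient way to find the setting for a given permutation.

Allowing several settings per transformation is essential in Theorem 2. The exponent of $2$ in $n!$ is $n-O(\log n)$, and a cyclic subgroup contributes at most $\log_2n$ to it. A cyclic factorization with unique settings thus needs at least $(1-o(1))n/\log_2n$ factors.

We leave open whether the error in Theorem 2 is bounded, and what the best constant is for the unrestricted stacks of Proposition 1.

# Appendix

## A Prerequisites in Representation Theory

Logarithms without a base are natural. In proving the upper bounds we may assume that $n$ is large, and we do so in all lemmas.

For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the irreducible orthogonal representation of $S_n$ on $V_\lambda$, with dimension $d_\lambda$ and character $\chi_\lambda$. There are $e^{O(\sqrt n)}$ partitions. Apart from the trivial representation $(n)$ and the sign, all have $d_\lambda\ge n-1$. Besides the hook formula and the rules of Pieri and Young, we use two published estimates.

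**Character bound** (Müller and Schlage-Puchta, 2007). There is an absolute $\theta>0$ such that, for large $n$ and all $\lambda$ and $h\in S_n$,
$$\frac{|\chi_\lambda(h)|}{d_\lambda}\le d_\lambda^{-\theta\log(n/F)/\log n},\qquad F=\max(1,\operatorname{fix}h), \tag{2}$$
where $\operatorname{fix}h$ is the number of fixed points.

**Degree sum** (Liebeck and Shalev, 2004). For fixed $s>0$,
$$\sum_{d_\lambda>1}d_\lambda^{-s}=O(n^{-s}). \tag{3}$$

**Random wiring.** For a subgroup $H$, put
$$r_\lambda(H)=\frac{\dim V_\lambda^H}{d_\lambda}=\mathbb E_{h\in H}\frac{\chi_\lambda(h)}{d_\lambda}\in[0,1].$$
To *wire* subgroups $H_1,\dots,H_m$ at random, replace them by independent uniformly random conjugates. Given these conjugates, let $\mu$ be the law of $h_1\cdots h_m$, with the $h_i$ independent and uniform in them. Write $\hat\mu(\lambda)=\sum_g\mu(g)\rho_\lambda(g)$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm.

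**Lemma 1.** $\ \mathbb E\|\hat\mu(\lambda)\|^2=d_\lambda\prod_ir_\lambda(H_i)$.

*Proof.* We have $\hat\mu(\lambda)=P_1\cdots P_m$, where the $P_i$ are independent orthogonal projections. Schur's lemma gives $\mathbb EP_i=r_\lambda(H_i)I$. In $\operatorname{tr}(P_1\cdots P_{m-1}P_mP_{m-1}\cdots P_1)$, average over $P_m$, then over $P_{m-1}$, and so on. ∎

**Transitive actions.** Let $S_n$ act transitively on $\Omega$, and let $a_\lambda\le d_\lambda$ be the multiplicity of $V_\lambda$ in $\mathbb R^\Omega$. For a probability measure $\mu$, put $p(\omega,\omega')=|\Omega|\,\mu\{g:g\omega=\omega'\}$. Computing the Hilbert–Schmidt norm of $\mu$ on $\mathbb R^\Omega$ in two ways gives
$$\mathbb E_{\omega,\omega'}\big(p(\omega,\omega')-1\big)^2=\sum_{\lambda\ne(n)}a_\lambda\|\hat\mu(\lambda)\|^2. \tag{4}$$
We also have
$$\max_{\omega,\omega'}|p(\omega,\omega')-1|\le\sum_{\lambda\ne(n),\ a_\lambda>0}d_\lambda^{3/2}\|\hat\mu(\lambda)\|. \tag{5}$$
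Indeed, $\mu$ acts on $\mathbb R^\Omega$ exactly as the signed measure with density $\sum_{a_\lambda>0}d_\lambda\operatorname{tr}(\hat\mu(\lambda)\rho_\lambda(g^{-1}))$ relative to the uniform measure. By Cauchy–Schwarz, this density differs from $1$ by at most the right side of (5).

## B Reframing Depth: Formal Proofs

**Proof of Proposition 1.** For $\pi\in S_n$, consider the polynomial $\prod_{x=1}^n\Psi_{\pi(x),x}$ in the diagonal entries of the layers. It is homogeneous of degree $n$ in the $d$ entries of each layer. Such polynomials form a space of dimension $\binom{d+n-1}{n}^m$.

At a setting that produces the matrix of $\pi'$, the polynomial equals $1$ if $\pi=\pi'$ and $0$ otherwise. The $n!$ polynomials are thus linearly independent. For $d=n$, use $\binom{2n-1}{n}\le4^n$. ∎

**Proof of Proposition 2.** Suppose a stack implements $G$. The invertible matrices $T$ with $T\circ f=f\circ\phi(g)$ for some $g$ form a group $\Gamma$. Since $f$ is injective and $\phi$ is faithful, $T\mapsto g$ is a well-defined homomorphism.

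Let $\Psi_0$ be the value of (1) when all $\psi_i=I$, and put $B_i=L_{i-1}\cdots L_0$. Then
$$\Psi_0^{-1}\Psi=(B_m^{-1}\psi_mB_m)\cdots(B_1^{-1}\psi_1B_1).$$
Varying one layer at a time shows that $B_i^{-1}\mathcal D_iB_i\le\Gamma$. Its image $A_i$ in $G$ is abelian, and is cyclic if $\mathcal D_i$ is. Since every element of $G$ arises, $G=A_m\cdots A_1$.

Conversely, given such a product, diagonalize $\phi(A_i)=B_i^{-1}\mathcal D_iB_i$ over $\mathbb C$. Take $L_0=B_1$, $L_i=B_{i+1}B_i^{-1}$ for $0<i<m$, and $L_m=B_m^{-1}$. Let $f$ be the inclusion of $X$ in its complexification.

If $\phi$ is a multiple of the regular representation, so is its restriction to $A_i$. A generator of a cyclic $A_i$ then has all $|A_i|$-th roots of unity as eigenvalues with equal multiplicity. This is the complex shift operator. ∎

## C The Case of Diagonal Layers: Formal Derivations

### C.1 Long Shifts

**Lemma 2.** *For fixed $0<\gamma<1$, there are $O_\gamma(1)$ abelian subgroups $K_i\le S_n$ such that $\prod_ir_\lambda(K_i)$ vanishes for the sign representation and*
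$$\prod_ir_\lambda(K_i)\le d_\lambda^{-10}+\exp(-n^{1-\gamma})\qquad\text{whenever }d_\lambda>1.$$

*Proof.* Put $a=\gamma/4$, $R=\lceil n^{2a}\rceil$ and $z=\lceil n^{1-3a}\rceil$. Let $K$ be generated by $\lfloor n/R\rfloor$ disjoint $R$-cycles. A uniform $h\in K$ is trivial on each cycle independently with probability $1/R$. The probability that it is trivial on at least $z$ cycles is at most $(en/(R^2z))^z\le e^{-z}$. Outside this event, $\operatorname{fix}h\le Rz\le n^{1-a/2}$. By (2),
$$r_\lambda(K)\le d_\lambda^{-\theta a/2}+e^{-z}.$$
Take $t=\lceil22/(\theta a)\rceil$ copies of $K$. Then $r_\lambda(K)^t\le2^t(d_\lambda^{-11}+e^{-z})$, which gives the bound for large $n$. Add the subgroup $\langle(1\,2)\rangle$ to remove the sign. ∎

**Lemma 3.** *Fix $0<\gamma<1$ and let $k=\lfloor n^{1-\gamma}\rfloor$.*

*(a) Some product of $O_\gamma(1)$ abelian subgroups supports a probability measure $\nu$ with the following property. For any two tuples $\omega,\omega'$ of distinct points, of the same length at most $k$, the probability that $g\omega=\omega'$ is between $1/2$ and $2$ times its value for uniform $g\in S_n$.*

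*(b) Some product of $O_\gamma(1)$ abelian subgroups contains every permutation that moves at most $k$ points.*

*Proof.* (a) It suffices to treat the set $\Omega$ of tuples of length $k$. Its constituents have $d_\lambda\le n^k$, so $\exp(-n^{1-\gamma/2})\le d_\lambda^{-10}$.

Wire at random the subgroups of Lemma 2 with parameter $\gamma/2$. By Lemma 1, each nontrivial constituent has $\mathbb E\|\hat\nu(\lambda)\|\le(2d_\lambda^{-9})^{1/2}$, and the sign contributes nothing. The right side of (5) therefore has expectation at most $2\sum_{d_\lambda>1}d_\lambda^{-3}=o(1)$. Choose a wiring for which it is at most $1/2$.

(b) Let $\mathcal F$ be the product in (a), and let $E=\langle(1\,2),(3\,4),\dots\rangle$. Some element of $\mathcal F$ carries any given tuple of length at most $k$ to $(1,2,\dots)$. Hence $\mathcal F^{-1}E\mathcal F$ contains every involution moving at most $k$ points. Every permutation is a product of two elements of order at most two, each moving only points that it moves. So $(\mathcal F^{-1}E\mathcal F)^2$ works. ∎

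### C.2 Ternary Shifts

In this subsection and the next, $3$ divides $n$. Let $H$ be generated by $n/3$ disjoint $3$-cycles, and write $r_\lambda=r_\lambda(H)$.

**Lemma 4.** *If the longest row or column of $\lambda$ has length $tn$, then*
$$r_\lambda\le\exp\big(O(n^{2/3}\log n)\big)\left(\frac{1+2t^2}{3}\right)^{n/3}.$$

*Proof.* Put $\Lambda=n^{2/3}$.

**Diagrams with short rows and columns.** Let $\xi$ be a partition of $k$ whose rows and columns have length at most $\Lambda$. Let $R_\xi(j)$ be $r_\xi$ of the group generated by $j$ disjoint $3$-cycles. We claim that
$$R_\xi(j)\le3^{-j}e^{O(\Lambda)}. \tag{6}$$

The sum of all $3$-cycles in $S_k$ equals $\sum_iJ_i^2-\binom k2$, where $J_i=\sum_{l<i}(l\,i)$. The eigenvalues of the Jucys–Murphy elements $J_i$ on $V_\xi$ are contents of boxes of $\xi$, so they have absolute value at most $\Lambda$. There are $k(k-1)(k-2)/3$ three-cycles. For $k\ge3$, the character ratio at a $3$-cycle is therefore at most $3\Lambda^2/(k-2)^2$, and
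$$R_\xi(1)\le\tfrac13\Big(1+2\min\{1,3\Lambda^2/(k-2)^2\}\Big).$$

Restrict $V_\xi$ to $S_{k-3}\times S_3$, writing it as $\bigoplus_{\zeta\subset\xi}V_\zeta\otimes M_\zeta$. Place one $3$-cycle in $S_3$ and the others in $S_{k-3}$. Then
$$d_\xi R_\xi(j)=\sum_\zeta d_\zeta R_\zeta(j-1)\dim M_\zeta^{C_3}\le d_\xi R_\xi(1)\max_\zeta R_\zeta(j-1).$$
Iterating proves (6), because $\sum_{u\ge1}\min\{1,3\Lambda^2/u^2\}=O(\Lambda)$.

**Removing long rows and columns.** Starting from $\lambda$, repeatedly delete the longer of the first row and the first column, as long as its length exceeds $\Lambda$. Let $\ell_1,\dots,\ell_v\le tn$ be the deleted lengths, so that $v\le n^{1/3}$. Let $\xi$ be the remaining diagram, of size $\ell_0$. By Pieri's rule, $V_\lambda$ is a summand of
$$U=\operatorname{Ind}_{S_{\ell_0}\times\cdots\times S_{\ell_v}}^{S_n}(V_\xi\otimes\tau_1\otimes\cdots\otimes\tau_v),$$
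where $\tau_i$ is trivial for a row and is the sign for a column.

Suppose that deleting a first row of length $\ell$ from a diagram $\zeta$ leaves $\bar\zeta$, with column lengths $y_1\ge\dots\ge y_\ell\ge0$. The hook formula gives
$$\frac{\binom{|\zeta|}{\ell}d_{\bar\zeta}}{d_\zeta}=\prod_{i=1}^\ell\Big(1+\frac{y_i}{\ell-i+1}\Big)\le\exp\Big(\frac n\ell(1+\log\ell)\Big).$$
The last step uses $1+x\le e^x$ and Chebyshev's sum inequality for oppositely ordered sequences. The same bound holds for a column. Multiplying over all deletions,
$$\dim U\le d_\lambda\exp\big(n^{2/3}(1+\log n)\big). \tag{7}$$

**Fixed vectors of $U$.** The space $U$ has one summand of dimension $d_\xi$ for each coloring of the $n$ points with $\ell_i$ points of color $i$. Suppose that, for a given coloring, $u$ of the triples of $H$ are not monochromatic and $j$ are monochromatic of color $0$. The $H$-orbit of the coloring has size $3^u$. Since $3$-cycles are even, its stabilizer fixes a fraction $R_\xi(j)$ of the dimension of its summand. Averaging over colorings and using (6),
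$$\frac{\dim U^H}{\dim U}=\mathbb E\big[3^{-u}R_\xi(j)\big]\le e^{O(\Lambda)}\,3^{-n/3}\,\mathbb E\,3^{Y},$$
where $Y$ counts the monochromatic triples of colors $1,\dots,v$.

Now color the points independently, with probabilities $x_i=\ell_i/n$. The counts $(\ell_0,\dots,\ell_v)$ are the most likely ones, so they occur with probability at least $(n+1)^{-v-1}$. Therefore
$$\mathbb E\,3^Y\le(n+1)^{v+1}\Big(1+2\sum_{i\ge1}x_i^3\Big)^{n/3}\le(n+1)^{v+1}(1+2t^2)^{n/3}.$$
Combine this with (7) and $\dim V_\lambda^H\le\dim U^H$. ∎

The *Durfee size* of a diagram is the side of the largest square that it contains.

**Lemma 5.** *There is an absolute $0<\varepsilon<1/4$ with the following property. Let $n^{1/3}\le Q\le n^{1/2}$ and $D(Q)=\lceil3\log_3(2Q)\rceil$. Every $\lambda$ of Durfee size at most $Q$ satisfies*
$$d_\lambda\,r_\lambda^{D(Q)}\le\exp(n^{1-\varepsilon}).$$

*Proof.* Let $t$ be as in Lemma 4, and put $u=\min(t,1-t)$. Delete the longest row or column to get $\bar\lambda$. Each box of $\bar\lambda$ lies in one of its first $\lfloor Q\rfloor$ rows or one of its first $\lfloor Q\rfloor$ columns. A standard tableau is determined by naming such a row or column for each successive entry. Hence
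$$d_\lambda\le\binom n{tn}d_{\bar\lambda}\le(e/u)^{un}(2Q)^{(1-t)n}, \tag{8}$$
where the first factor is $1$ if $u=0$.

The function $t\log3-\log(1+2t^2)$ vanishes at $0$ and $1$. Its derivative has the sign of $(2\log3)t^2-4t+\log3$. This quadratic is positive at $0$, negative at $1$, and has one root between them. The function is thus positive on $(0,1)$ and has nonzero slope at both ends. So there is an absolute $\kappa>0$ with
$$\log_3(1+2t^2)\le t-\kappa u.$$

By Lemma 4,
$$r_\lambda^{D(Q)}\le\exp\big(O(n^{2/3}\log^2n)\big)\,(2Q)^{-(1-t)n-\kappa un}.$$
Multiply by (8), and use $\max_{u>0}u\log(e/(Au))=1/A$ with $A=(2Q)^\kappa$. This gives
$$\log\big(d_\lambda r_\lambda^{D(Q)}\big)\le n(2Q)^{-\kappa}+O(n^{2/3}\log^2n).$$
Any $\varepsilon<\min(\kappa/3,1/4)$ works. ∎

### C.3 Sorting and Splitting Typical Inputs

**Lemma 6.** *(a) Some product of $3\log_3n+O(1)$ abelian subgroups contains all but a fraction $1/n$ of $S_n$.*

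*(b) Let $n=q^3$ and $\Omega=S_n/(S_{q^2})^{q-1}$, where the Young subgroup fixes the remaining $q^2$ points. Some product of $3\log_3q+O(1)$ abelian subgroups supports a probability measure $\mu$ for which the quantity (4) is at most $1/n$.*

*Proof.* In (a), take $\Omega=S_n$, so that $a_\lambda=d_\lambda$. Every diagram has Durfee size at most $\sqrt n$. Put $m=2D(\sqrt n)$.

In (b), Young's rule says that $a_\lambda$ counts semistandard tableaux with $q^2$ copies of each letter $1,\dots,q-1$ and one copy of each of $q^2$ larger letters. The repeated letters lie in the first $q-1$ rows. So if $a_\lambda>0$, at most $q^2$ boxes lie below those rows, and the Durfee size is at most $2q$. A tableau is determined by how often each repeated letter occurs in each of these rows, together with the row of each other letter. Thus $a_\lambda\le(n+1)^{2q^2}\le\exp(n^{1-\varepsilon})$. Put $m=D(2q)$.

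In both cases Lemma 5 gives
$$a_\lambda d_\lambda r_\lambda^m\le\min\{d_\lambda^2,\ \exp(2n^{1-\varepsilon})\}.$$
Wire at random $m$ copies of $H$ together with the subgroups of Lemma 2 for $\gamma=\varepsilon/2$. By Lemma 1 and (3), the expectation of (4) is at most
$$\sum_{d_\lambda>1}d_\lambda^{-8}+\exp\big(O(\sqrt n)+2n^{1-\varepsilon}-n^{1-\varepsilon/2}\big)\le\frac1n.$$
Fix a wiring that satisfies this bound. This proves (b). In (a), the fraction of $S_n$ outside the support of $\mu$ is at most the left side of (4). ∎

**The splitter.** We now put (b) in the form that we need. Let $s=q^2$. Call a coloring of $q^3$ points with $q$ colors *balanced* if each color occurs $s$ times.

Given balanced colorings $\alpha,\alpha_0$, draw $g$ from $\mu$ conditioned on $g\alpha=\alpha_0$. For each color $c$, this induces a random bijection $\alpha^{-1}(c)\to\alpha_0^{-1}(c)$. Let $e_c(\alpha,\alpha_0)$ be its total variation distance from a uniform bijection. Set $e_c=1$ if the conditioning event has probability zero.

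**Lemma 7.** *There is a balanced $\alpha_0$ such that $\sum_c\mathbb E_\alpha\,e_c(\alpha,\alpha_0)\le1$, where $\alpha$ is a uniform balanced coloring.*

*Proof.* Fix $c$. Identify $\Omega$ with the set of pairs $(\alpha,o)$, where $\alpha$ is balanced and $o$ is an ordering of $\alpha^{-1}(c)$. For fixed $(\alpha,o)$ and $\alpha_0$, put
$$p(o')=p\big((\alpha,o),(\alpha_0,o')\big),\qquad \bar p=\mathbb E_{o'}p(o'),\qquad\Delta=\mathbb E_{o'}|p(o')-1|.$$
If $\bar p>0$, then
$$e_c=\tfrac12\,\mathbb E_{o'}|p/\bar p-1|\le\tfrac12\big(|1-\bar p|+\Delta\big)\le\Delta.$$
If $\bar p=0$, then $e_c=\Delta=1$. Lemma 6(b) and Cauchy–Schwarz now give $\mathbb E_{\alpha,\alpha_0}e_c\le q^{-3/2}$. Sum over the $q$ colors, and choose $\alpha_0$ for which the sum is at most its average. ∎

### C.4 Proof of Theorem 1

Let $q$ be the largest multiple of $3$ with $q\le n^{1/4}$. Put
$$s=q^2,\qquad b=q^3,\qquad w=\lfloor n/b\rfloor,\qquad N=ws.$$
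Every element of $S_n$ is an element of $S_{wb}$ times at most $b$ transpositions. These transpositions move $O(n^{3/4})$ points, so Lemma 3(b) supplies them with $O(1)$ layers. We may therefore assume that $n=wb=qN$, with $q\sim n^{1/4}$. In particular $b,N\le n^{4/5}$, and both are multiples of $3$.

**The stack.** Divide the positions into $w$ *blocks* of size $b$, and color each block by a copy of $\alpha_0$ from Lemma 7. *Zone* $c$ is the set of the $N$ positions of color $c$. Define three products of abelian subgroups:

- $\mathcal F$ is the product of Lemma 3(a) with $\gamma=1/5$, carrying the measure $\nu$;
- $\mathcal M$ acts on each block separately by the product of Lemma 6(b);
- $\mathcal P$ acts on each zone separately by the product of Lemma 6(a).

Abelian groups on disjoint sets combine into a single abelian group. So the number of factors in $\mathcal{PMF}$ is
$$3\log_3N+3\log_3q+O(1)=3\log_3n+O(1).$$

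Fix any $\pi\in S_n$. We will find $g\in\mathcal{PMF}$ that agrees with $\pi$ at all but $O(n^{3/4})$ points. Then $\pi g^{-1}$ lies in the fixed product given by Lemma 3(b), which proves the theorem.

Place a token at each position $x$, with destination $\pi(x)$. Its *true color* is the zone of its destination. There are $N$ tokens of each true color.

**Step 1: scatter.** Move the tokens by $g_1$ drawn from $\nu$.

**Step 2: balance.** Independently in each block, assign *provisional colors* as follows. If a true color has at most $s$ tokens in the block, they all keep it. Otherwise a uniformly random $s$ of them keep it. The remaining tokens receive the missing colors, uniformly at random subject to the result being balanced. Let $\alpha_j$ be the provisional coloring of block $j$, and let $T_{j,c}$ be the set of tokens of true color $c$ in that block.

If $g_1$ were uniform in $S_n$, the law of $\alpha_j$ would be invariant under all permutations of the block, and hence uniform. Also, $|T_{j,c}|$ would be hypergeometric with mean $s$ and variance at most $s$. By Lemma 3(a), each possible sequence of tokens in block $j$ is at most twice as likely under $\nu$. Therefore
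$$\mathbb E\sum_ce_c(\alpha_j,\alpha_0)\le2,\qquad\mathbb E\,(s-|T_{j,c}|)_+\le2\sqrt s=2q. \tag{9}$$

**Step 3: split.** Independently in each block $j$, apply a permutation drawn from $\mu$ conditioned on carrying $\alpha_j$ to $\alpha_0$. If this is impossible, apply the identity. Together these give $g_2\in\mathcal M$.

**Step 4: sort.** In each zone $c$, apply an available permutation that minimizes the number of tokens in the zone left away from their destinations. Call this minimum $W_c$. Together these permutations give $g_3\in\mathcal P$, and $g_3g_2g_1$ differs from $\pi$ at $\sum_cW_c$ points.

**Comparison with an ideal arrangement.** Fix $c$ and condition on Steps 1 and 2. In block $j$, couple Step 3 with a *uniform* bijection from the tokens of provisional color $c$ to the $s$ positions of zone $c$ in that block. By the definition of $e_c$, we can make the two placements agree except with probability $e_c(\alpha_j,\alpha_0)$. Take these couplings independently across blocks.

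Fill zone $c$ using the uniform bijections. Remove the tokens whose true color is not $c$. Put the missing tokens of true color $c$ into the vacated positions, uniformly at random. The result is a bijection $\beta$ from the tokens of true color $c$ to zone $c$. It is used only in the analysis. The expected number of positions at which $\beta$ differs from the actual arrangement after Step 3 is at most
$$\sum_j\mathbb E\big[s\,e_c(\alpha_j,\alpha_0)+(s-|T_{j,c}|)_+\big]. \tag{10}$$

Given $g_1$, the law of $\beta$ has a simple description. Independently for each $j$, a uniform subset of $T_{j,c}$ of size $\min(s,|T_{j,c}|)$ is placed by a uniform injection into the $s$ positions of zone $c$ in block $j$. The other tokens of true color $c$ fill the remaining positions uniformly.

This rule depends only on $(T_{j,c})_j$, and it commutes with renaming the $N$ tokens. If $g_1$ were uniform, the law of $(T_{j,c})_j$ would be invariant under renaming, so $\beta$ would be exactly uniform. Moreover, $(T_{j,c})_j$ is determined by the image under $g_1$ of one fixed $N$-tuple. By Lemma 3(a), the law of $\beta$ is therefore at most twice the uniform law.

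By Lemma 6(a), with probability at least $1-2/N$ some available permutation of zone $c$ takes every token from its position under $\beta$ to its destination. Applied to the actual arrangement, that permutation errs only at positions where the two arrangements differ. On the remaining event we use $W_c\le N$. Hence $\mathbb EW_c$ is at most $2$ plus the quantity (10).

**Conclusion.** Each $W_c$ is determined by Steps 1–3, so we may add these bounds even though the coupling depends on $c$. By (9),
$$\mathbb E\sum_cW_c\le2q+2ws+2wq^2=2q+\frac{4n}{q}=O(n^{3/4}).$$
Some outcome satisfies this bound, and $g=g_3g_2g_1$ is the required element. ∎

## D The Case of Single Shift Operators: Formal Derivations

**Proof of Theorem 2.** A product of $m$ cyclic subgroups has at most $\mathsf g(n)^m$ elements, which gives the lower bound.

For the upper bound, let $H$ be cyclic of order $\mathsf g(n)$, and write $|h|$ for the number of points moved by $h$. Since $\log(n/F)\ge|h|/n$ in (2),
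$$\sum_{d_\lambda>1}d_\lambda^2\,r_\lambda(H)^m\le\mathbb E_{h_1,\dots,h_m\in H}\ \Phi\Big(\frac{\theta\sum_i|h_i|}{n\log n}\Big),\qquad\Phi(x)=\sum_{d_\lambda>1}d_\lambda^{2-x}.$$
The function $\Phi$ is decreasing and log-convex. Also $\Phi(0)\le n!$, and $\Phi(4)\le1/4$ by (3). Hence $\Phi(x)\le\frac14+(n!)^{1-x/4}$ for all $x\ge0$. Using $\log n!\ge\frac12n\log n$, we obtain
$$\sum_{d_\lambda>1}d_\lambda^2\,r_\lambda(H)^m\le\frac14+n!\Big(\frac{Z}{\mathsf g(n)}\Big)^m,\qquad Z=\sum_{h\in H}e^{-\theta|h|/8}. \tag{11}$$

An element moving $k$ points has order at most $\mathsf g(k)$. A cyclic group has at most $\mathsf g(k)^2$ elements of such orders. Landau's estimate therefore gives
$$1\le Z\le1+\sum_{k\ge2}\mathsf g(k)^2e^{-\theta k/8}=O(1).$$
So (11) is at most $1/2$ for
$$m=\Big\lceil\frac{\log(4\,n!)}{\log\mathsf g(n)-\log Z}\Big\rceil=\frac{\log n!}{\log\mathsf g(n)}+O(1).$$
The error is bounded because $(\log\mathsf g(n))^2\sim\log n!$.

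Wire at random $m$ copies of $H$ and one copy of $\langle(1\,2)\rangle$, which removes the sign. By Lemma 1 and (4) with $\Omega=S_n$, some wiring gives a product $A$ that contains at least half of $S_n$.

If $A$ misses a fraction $\delta$ of $S_n$ and $x$ is uniform, then $A\cup Ax$ misses a fraction $\delta^2$ on average. So for some $x$, the product $A\langle x\rangle$ misses at most a fraction $\delta^2$. After $O(\log\log n!)=O(\log n)$ such steps, the missing fraction is below $1/n!$ and is therefore zero. ∎

**Proof of Corollary 1.** Put $y(n)=\sqrt{\operatorname{li}^{-1}(n)}$, so that $y(n)\sim\sqrt{n\log n}$. Under the Riemann hypothesis, $\log\mathsf g(n)<y(n)$ for all $n\ge1$ (Deléglise and Nicolas, 2019, Theorem 1.1). The lower bound in Theorem 2 then gives the stated inequality.

If the hypothesis fails, there is $\eta>1/4$ such that $\log\mathsf g(n)-y(n)=\Omega_\pm((n\log n)^\eta)$ (Massias, Nicolas and Robin, 1988, Theorem 1(ii)). In particular, $\log\mathsf g(n)\ge y(n)+n^{1/4}$ for infinitely many $n$. For these $n$,
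$$\frac{\log n!}{y(n)}-\frac{\log n!}{\log\mathsf g(n)}\ge(1-o(1))\,n^{1/4}.$$
This eventually exceeds the error $O(\log n)$ in Theorem 2, so the stated inequality fails. ∎
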